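# GLOBAL CONVERGENCE OF KURCHATOV'S METHOD BETWEEN THE QUARTILES OF A BI-LOG-CONCAVE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the two-point method with divided difference $[2x_n-x_{n-1},x_{n-1}]$ converges, without any safeguard, from every pair of distinct real starting points. Let $\Phi:\mathbf R\to(0,1)$ be a distribution function such that $\log\Phi$ and $\log(1-\Phi)$ are concave. We show that the method converges globally for the equation $\Phi(x)=p$ if $1/4\le p\le 3/4$, although Newton's method and the Secant method do so for no $p$. At every other level, global convergence fails for some such $\Phi$. Except possibly at two levels, it fails for every such $\Phi$. We also prove global convergence for continuous strictly increasing functions which are convex to the left of their zero and concave to the right, provided the two halves differ by a factor of at most three. This constant is sharp.

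*Key words and phrases.* Kurchatov's method, divided differences, global convergence, Lyapunov function, quantile, bi-log-concavity.

## 1. INTRODUCTION

This paper deals with the approximation of the solution $x^*$ of a scalar equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbf R\to\mathbf R$ is continuous, strictly increasing, and changes sign.

Such equations appear whenever a distribution function or a saturating response curve has to be inverted. The graph of $F$ is then almost flat far from $x^*$, and a tangent or chord taken there sends the next iterate much farther away. For this reason Newton's method and the Secant method are normally combined with damping, bisection, or a carefully chosen starting point.

We consider the method

$$x_{n+1}=x_n-[2x_n-x_{n-1},x_{n-1}]^{-1}F(x_n)\quad(x_{-1}\ne x_0)\quad(n\ge0), \tag{1.2}$$

where $[u,v]=(F(u)-F(v))/(u-v)$. It goes back to Kurchatov [9]. Argyros [1] studied it as a way of reaching order two with two previous iterates, and gave local, semilocal and monotone convergence theorems. The convergence domains were later enlarged, for instance in [2], [3]. These theorems treat operator equations, but they impose smallness or order conditions on the starting pair. The dynamics of methods with memory on polynomials of low degree was examined in [5].

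More is known about the global behavior of other scalar methods. Kahan [7] showed, roughly speaking, that the Secant method converges throughout an interval when Newton's method does. Halley's method, which uses two derivatives, converges globally when the Schwarzian derivative is negative [10], [11, Theorem 3]. Segura [11] applied a related method to the inversion of distribution functions.

The node $2x_n-x_{n-1}$ is put into (1.2) in order to cancel an error term near $x^*$. Does it also help far from $x^*$? In particular, can (1.2) converge from every starting pair on equations for which tangents and chords both fail? We have not found this question in the literature.

We stop the iteration if it reaches $x^*$. We call it *globally convergent* if, for all $x_{-1}\neq x_0$, it reaches $x^*$ or converges to it. Our main results concern

$$F(x)=\Phi(x)-p,\qquad 0<p<1,\qquad q=1-p. \tag{1.3}$$

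Let $\mathcal B$ be the class of distribution functions $\Phi:\mathbf R\to(0,1)$ for which $\log\Phi$ and $\log(1-\Phi)$ are concave. These are the *bi-log-concave* distribution functions of Dümbgen, Kolesnyk and Wilke [6] with full support. They are continuously differentiable, with $\Phi'>0$ [6, Theorem 1]. The class contains every distribution with a positive log-concave density [4], such as the normal, logistic, Laplace and Gumbel distributions, and also some multimodal ones. We prove that

> *method (1.2) is globally convergent for (1.3), for every $\Phi\in\mathcal B$, if and only if $1/4\le p\le3/4$.*

In Section 2 we construct a Lyapunov function for (1.2) and apply it to convex-concave functions. In Section 3 we prove convergence between the quartiles, with error bounds. In Section 4 we construct unbounded sequences outside the quartiles. The construction works for each individual $\Phi\in\mathcal B$, except possibly when $\max\{p,q\}=(1+\sqrt5)/4$.

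## 2. GLOBAL CONVERGENCE ANALYSIS OF METHOD (1.2)

The method commutes with affine changes of variable. In the following notation, and in all proofs, we therefore take $x^*=0$.

A *state* is a pair $(x,h)$ with $x\ne0$ and $h>0$. Set

$$s=s(x,h)=\frac{2h|F(x)|}{F(x+h)-F(x-h)}>0. \tag{2.1}$$

With $h_n=|x_n-x_{n-1}|$, method (1.2) reads

$$h_{n+1}=s(x_n,h_n),\qquad x_{n+1}=x_n-h_{n+1}\operatorname{sgn}x_n .$$

In particular, it is well defined until it reaches the solution.

Call a state *bracketing* if $h>|x|$, that is, if the nodes $x\pm h$ lie on opposite sides of the solution. For a given state and $t\ge0$ write

$$P(t)=|F(t\operatorname{sgn}x)|,\qquad N(t)=|F(-t\operatorname{sgn}x)|.$$

For a bracketing state define

$$a=h-|x|,\quad b=2s-|x|,\quad r=\frac a{|x|},\quad R=\frac{2h}{s}=\frac{P(2|x|+a)+N(a)}{P(|x|)}. \tag{2.2}$$

Then $b<a$ exactly when $R>4$, and

$$\frac ba=\frac1R\left(4-\frac{R-4}{r}\right). \tag{2.3}$$

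Our Lyapunov function on bracketing states is

$$V(x,h)=\frac{h^2}{N(a)}. \tag{2.4}$$

It is the square of the last step, divided by the residual at the node on the far side of the solution.

**Theorem 2.1.** *Let $F:\mathbf R\to\mathbf R$ be continuous and strictly increasing, with $F(x^*)=0$. Assume:*

$$F(t)=o(t^2)\quad\text{as }|t|\to\infty; \tag{2.5}$$

$$s>|x|/2\quad\text{for every state with }h\le|x|; \tag{2.6}$$

$$b>0\ \text{ and }\ \frac{N(a)}{N(b)}\le\frac{R^2}4\quad\text{for every bracketing state with }R>4. \tag{2.7}$$

*Then method (1.2) is globally convergent. Moreover,*

$$|x_n-x^*|<|x_n-x_{n-1}|\quad(n\ge1), \tag{2.8}$$

*and the sequence $V_n=V(x_n,h_n)$ $(n\geq 1)$ is nonincreasing as long as $x_n\ne x^*$.*

*Proof.* We have $s>|x|/2$ for every state. Indeed, the only states not covered by (2.6) and (2.7) are the bracketing ones with $R\le4$, and for these $s\ge h/2>|x|/2$. Thus $\big||x|-s\big|<s$, which is (2.8).

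Consider a bracketing state whose successor is not the solution. The successor is again bracketing. Let $\theta$ be the ratio of the new value of $V$ to the old one.

If $s>|x|$, we say that the step *crosses*. The far node of the new state is then $x$, so the new value of $V$ is $s^2/P(|x|)$. The inequality of the arithmetic and geometric means gives

$$\theta=\frac{4P(|x|)N(a)}{\big(P(2|x|+a)+N(a)\big)^2}\le\frac{P(|x|)}{P(2|x|+a)}\le\frac{F(x)}{F(2x)}<1. \tag{2.9}$$

If $s<|x|$, the far node of the new state is $-b\operatorname{sgn}x$, and

$$\theta=\frac{s^2}{h^2}\,\frac{N(a)}{N(b)}=\frac4{R^2}\,\frac{N(a)}{N(b)}. \tag{2.10}$$

For $R\le4$ we have $b\ge a$ and $s<h$, so $\theta<1$. For $R>4$ we have $\theta\le1$ by (2.7). Hence $V_n$ is nonincreasing.

Suppose now that the iteration does not stop. By (2.4),

$$|x_n|^2<h_n^2\le V_n\max|F(\pm h_n)|\quad(n\ge1). \tag{2.11}$$

In view of (2.5), $h_n$ and $|x_n|$ are bounded by some $M$. If $V_n\to0$, then (2.11) gives $x_n\to0$.

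Otherwise $V_{n+1}/V_n\to1$. Fix $\varepsilon\in(0,M)$. The continuous function $F(x)/F(2x)$ has a maximum smaller than one on $\varepsilon\le|x|\le M$. By (2.9), for large $n$ a step can therefore cross only if $|x_n|<\varepsilon$. In that case

$$|x_{n+1}|<h_{n+1}=\big(V_{n+1}|F(x_n)|\big)^{1/2}\le\big(V_1\max|F(\pm\varepsilon)|\big)^{1/2}=:\omega(\varepsilon).$$

A step which does not cross satisfies $|x_{n+1}|<|x_n|/2$. Consequently $\limsup|x_n|\le\omega(\varepsilon)$. Letting $\varepsilon\to0$, we obtain $x_n\to0$. □

Our first application needs no differentiability.

**Theorem 2.2.** *Let $F:\mathbf R\to\mathbf R$ be continuous and strictly increasing, with $F(x^*)=0$. Assume that $F$ is convex on $(-\infty,x^*]$, concave on $[x^*,\infty)$, and*

$$\frac13\le\frac{|F(x^*-t)|}{F(x^*+t)}\le3\quad(t>0). \tag{2.12}$$

*Then method (1.2) is globally convergent, and estimate (2.8) holds.*

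*Proof.* The hypotheses are unchanged when $F(t)$ is replaced by $-F(-t)$, so it suffices to consider states with $x>0$. The functions $P$ and $N$ are concave and vanish at zero. This gives (2.5).

If $h\le x$, concavity gives

$$P(x+h)\le\frac{x+h}{x}P(x),\qquad P(x-h)\ge\frac{x-h}{x}P(x).$$

Hence $s\ge x$, and (2.6) holds.

For a bracketing state, (2.12) and concavity give

$$RP(x)\le P(2x+a)+3P(a)\le4P(x/2+a).$$

If $R>4$, it follows that $x/2+a>x$, and then $R\le2+4r$ by concavity. Substituting $r\ge(R-2)/4$ in (2.3), we get

$$\frac ba\ge\frac8{R(R-2)}>\frac8{R^2}.$$

Since $0<b<a$ and $N$ is concave, $N(a)/N(b)\le a/b<R^2/8$. Thus (2.7) holds, and Theorem 2.1 applies. □

**Example 2.3.** Theorem 2.2 covers $\arctan x$, $\tanh x$, and $|x|^\nu\operatorname{sgn}x$ for $0<\nu\le1$. For $F(x)=\sqrt[3]x$, Newton's method is $x_{n+1}=-2x_n$ and diverges from every $x_0\neq0$, whereas (1.2) converges from every pair. The local theorem of [1] does not apply to this function, since $F'(x^*)$ does not exist.

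**Example 2.4.** Monotonicity alone is not enough. Let $F$ be any continuous strictly increasing function with the following values.

| $x$ | $-15$ | $-5$ | $-3$ | $-1$ | $0$ | $5$ | $13$ |
|---|---|---|---|---|---|---|---|
| $F(x)$ | $-35$ | $-5$ | $-4$ | $-3$ | $0$ | $15$ | $20$ |

Start from $x_{-1}=-5$, $x_0=-3$. The successive divided differences are $1/2$, $3/2$, $5/2$, and (1.2) runs through the cycle $-5,-3,5,-5,-3,\dots$.

## 3. CONVERGENCE OF METHOD (1.2) BETWEEN THE QUARTILES

In the next result the solution need not be a point of inflection, and $F$ may have many such points.

**Theorem 3.1.** *Let $F$ be given by (1.3). Assume:*

$$\Phi\in\mathcal B\qquad\text{and}\qquad\frac14\le p\le\frac34. \tag{3.1}$$

*Then method (1.2) is globally convergent, and estimate (2.8) holds.*

*Proof.* We verify the hypotheses of Theorem 2.1. Condition (2.5) is clear. Replacing $\Phi(t)$ by $1-\Phi(-t)$ and $p$ by $q$ preserves (3.1), so we consider only states with $x>0$. Then $P(t)=\Phi(t)-p$ and $N(t)=p-\Phi(-t)$.

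*Step 1: condition (2.6).* Let $0<h\le x$. Rescale the variable so that $\Phi(x)=pe^x$. Then $x<L:=\log4$. The concave function $\log(\Phi(t)/p)-t$ vanishes at $0$ and at $x$, and $\Phi<1\le4p$. Hence

$$\Phi(x-h)\ge pe^{x-h},\qquad\Phi(x+h)\le p\min\{e^{x+h},4\}.$$

Put $\sigma(t)=(\sinh t)/t$, which increases for $t>0$. We claim that

$$[x+h,x-h]\le pe^x\sigma(L-x). \tag{3.2}$$

If $h\le L-x$, the left side is at most $pe^x\sigma(h)$. If $h>L-x$, it is at most the mean of $pe^t$ over $[x-h,L]$, because this interval is shorter than $2h$. That mean is at most the mean over $[2x-L,L]$, which is the right side of (3.2). This proves the claim, and so

$$\frac sx\ge\frac{(1-e^{-x})/x}{\sigma(L-x)}.$$

The numerator decreases with $x$. For $x\le L/2$ it is at least $1/L$, while the denominator is at most $\sigma(L)=15/(8L)$. For $L/2<x<L$ it exceeds $3/(4L)$, while the denominator is less than $\sigma(L/2)=3/(2L)$. In both cases $s/x>1/2$.

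*Step 2: growth of $P$ and $N$.* For $0<v<1$ and $k\ge1$ set

$$G_v(k)=\frac{v^{-1}-1}{v^{-1/k}-1}.$$

Let $t>0$ and $u=P(kt)/p$, so that $0<u<p^{-1}-1$. Concavity of $\log\Phi$ gives $P(t)/p\ge(1+u)^{1/k}-1$. The quotient $u/((1+u)^{1/k}-1)$ is nondecreasing in $u$, since its denominator is concave and vanishes at zero. The same argument applies to $1-\Phi$, with $u=N(kt)/q<3$. Therefore

$$\frac{P(kt)}{P(t)}\le G_p(k),\qquad\frac{N(kt)}{N(t)}\le\frac3{4^{1/k}-1}\le\frac{3k}{\log4}<\frac{13}6k. \tag{3.3}$$

We have $G_v(2)=1+v^{-1/2}$ and, with $\ell=\log(1/v)$,

$$G_v'(k)=(v^{-1}-1)\frac{\ell/k^2}{4\sinh^2(\ell/(2k))}\le\frac{v^{-1}-1}{\ell}.$$

It follows that for $r\ge0$

$$G_{1/4}(2+r)\le3+\frac{13}6r,\qquad G_{3/4}(2+r)\le\frac{13}6+\frac76r. \tag{3.4}$$

*Step 3: a lower bound for $r$.* Consider a bracketing state with $R>4$. We shall show that

$$r\ge r_0:=\frac{R(R-4)}{4R-9}. \tag{3.5}$$

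The function

$$B(u)=\frac{(1-u)^{-r}-1}{u}=r\int_0^1(1-tu)^{-r-1}\,dt$$

is increasing and convex on $(0,1)$. Concavity of $\log(1-\Phi)$, used at the points $-a$, $0$, $x$, gives

$$q+N(a)\le q\,\big(1-P(x)/q\big)^{-r},$$

that is, $N(a)/P(x)\le B(P(x)/q)$. Moreover, $RP(x)=\Phi(2x+a)-\Phi(-a)<1$, and $qR>1$. By (2.2) and (3.3),

$$R\le\Psi(p),\qquad\text{where}\quad\Psi(v)=G_v(2+r)+B\left(\frac1{(1-v)R}\right). \tag{3.6}$$

For fixed $r$ and $R$, the function $\Psi$ is convex on $[1/4,3/4]$. Indeed, each of its terms is an increasing convex function of a convex function of $v$. For the first term this follows from

$$G_v(k)=k\int_0^1\big(1+t(z-1)\big)^{k-1}dt,\qquad z=v^{-1/k},\quad k=2+r.$$

Suppose that $r<r_0$. To contradict (3.6), it suffices to prove $\Psi(1/4)<R$ and $\Psi(3/4)<R$.

For the first of these, note that

$$2(R-3)(4R-9)-7R(R-4)=(R-7)^2+5>0 .$$

Thus $r<\frac27(R-3)$, and in particular $r+1<R/3$. With $u=4/(3R)$, Bernoulli's inequality gives $(1-tu)^{r+1}\ge1-4t/9$ for $0\le t\le1$. Hence

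$$B\left(\frac4{3R}\right)\le\frac94\,r\log\frac95<\frac43r .$$

By (3.4), $\Psi(1/4)\le3+\frac72r<R$.

For the second, we use $\log(\xi/\zeta)\le(\xi-\zeta)/\sqrt{\xi\zeta}$ for $\xi>\zeta>0$, and obtain

$$r\log\frac R{R-4}<\frac{4\sqrt{R(R-4)}}{4R-9}\le\frac8{\sqrt{63}}<\log\frac{11}4 .$$

The middle inequality is equivalent to $(R-18)^2\ge0$, and the last two numbers are $1.007\ldots$ and $1.011\ldots$. Therefore

$$B\left(\frac4R\right)=\frac R4\left[\left(\frac R{R-4}\right)^r-1\right]<\frac7{16}R .$$

Using (3.4) again,

$$R-\Psi(3/4)>\frac9{16}R-\frac{13}6-\frac76r_0=\frac{52R^2-435R+936}{48(4R-9)}>0,$$

because $435^2<4\cdot52\cdot936$. This proves (3.5).

*Step 4: condition (2.7).* By (3.5), $(R-4)/r\le4-9/R$. Hence (2.3) gives $b/a\ge9/R^2>0$. Since $b<a$, we may take $k=a/b$ in (3.3), and get

$$\frac{N(a)}{N(b)}\le\frac{13}6\cdot\frac{R^2}9=\frac{26}{27}\cdot\frac{R^2}4. \tag{3.7}$$

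All the hypotheses of Theorem 2.1 are now verified. □

Away from the median, the Lyapunov function also yields a rate which does not depend on the starting pair.

**Proposition 3.2.** *Assume the hypotheses of Theorem 3.1, and let $p\ne1/2$. Then there exists $\kappa\in(0,1)$, depending only on $\Phi$ and $p$, such that for every starting pair with $x_0,x_1\neq x^*$,*

$$|x_n-x^*|\le\kappa^{(n-2)/4}\sqrt{V_1}\quad(n\ge1). \tag{3.8}$$

*Proof.* Since $F'(0)>0$, the quotient $F(t)/F(2t)$ tends to $1/2$ as $t\to0$. It can therefore tend to one only if $|t|\to\infty$.

Consider any sequence of bracketing states along which $\theta\to1$. We claim that eventually the steps cross, that $|x|\to\infty$, and that $a$ stays bounded. By reflection we may assume $x>0$.

Suppose that the steps do not cross along a subsequence. By (2.10) and (3.7), eventually $R\le4$. Then both $s/h$ and $N(a)/N(b)$ are at most one, so both tend to one. Since $s<x<h$, we get $a/x\to0$ and $b/x\to1$. Hence $N(a)/N(2a)\to1$, so $a\to\infty$ and $x\to\infty$. But then (2.2) gives $s/h\to2q\ne1$, a contradiction.

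So the steps eventually cross. Now (2.9) gives first $x\to\infty$, and then

$$\frac{4qN(a)}{(q+N(a))^2}\to1 .$$

Thus $N(a)\to q$. As $N(t)\to p\ne q$ for $t\to\infty$, the values of $a$ are bounded. The claim is proved.

After a crossing step from $x$, the new value of $a$ is $|x|$. By the claim, two consecutive ratios $\theta$ cannot both be arbitrarily close to one. Hence there is $\kappa\in(0,1)$, independent of the starting pair, such that $V_{n+2}\le\kappa V_n$. Since $|F|<1$, estimate (3.8) follows from (2.11). □

**Remark 3.3.** Suppose in addition that $\Phi$ is of class $C^3$ near $x^*$. Near the solution the errors $e_n=|x_n-x^*|$ then satisfy $e_{n+1}\le Ce_n(e_n+e_{n-1}^2)$ (compare [1, (2.8)]), which gives R-order at least two. Under the hypotheses of Proposition 3.2, a small tolerance $\varepsilon$ is therefore met after

$$O\big(\log(2+V_1)+\log\log(1/\varepsilon)\big)$$

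steps. The implied constant depends only on $\Phi$ and $p$. Estimate (2.8) supplies a stopping test which contains no Lipschitz constants, unlike the a posteriori bound of [1, Proposition 3.3].

**Remark 3.4.** Neither Newton's method nor the Secant method is globally convergent for any $\Phi\in\mathcal B$ and any $p$.

Indeed, $\Phi'/\Phi$ is nonincreasing and integrable at $+\infty$, so $t\Phi'(t)\to0$ as $t\to+\infty$. By reflection the same holds at $-\infty$. Hence Newton's iterates satisfy $|x_{n+1}|\ge2|x_n|$ once $|x_n|$ is large.

For the Secant method, let $x_{n-1}$ and $x_n$ have the same sign, with $|x_{n-1}|>|x_n|$. Uniformly as $|x_n|\to\infty$, the slope $[x_n,x_{n-1}]$ is $o(1/|x_n|)$. Therefore $x_{n+1}/x_n\to-\infty$, and $x_{n+2}/x_{n+1}$ tends to $q$ or $p$, according to the sign. For large $|x_n|$, the pair $x_{n+1},x_{n+2}$ is thus of the same kind, with $|x_{n+2}|\ge2|x_n|$.

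## 4. DIVERGENCE OF METHOD (1.2) OUTSIDE THE QUARTILES

The role of the quartiles can be seen at a large scale. If the nodes lie far out in opposite tails and $x$ is large and positive, then $s$ is close to $2qh$. The next state is bracketing only if $s>x/2$, and $x/h$ can be close to one. So the bracket can be lost when $q<1/4$. We show that this can happen infinitely often, at growing distances.

By reflection it suffices to treat $p>3/4$. Write

$$\tau(t)=\min\{\Phi(t),1-\Phi(t)\},\qquad\varphi=\frac{1+\sqrt5}2 .$$

**Theorem 4.1.** *Let $F$ be given by (1.3), where $\Phi$ is a continuous, strictly increasing distribution function on $\mathbf R$. Assume:*

$$p>3/4,\qquad\tau(t)=o(1/|t|)\quad\text{as }|t|\to\infty; \tag{4.1}$$

*and, only in the case $p=\varphi/2$,*

$$\tau(x^*-y/2)+\tau(x^*+3y/2)=o\big(\tau(x^*+y)\big)\quad\text{as }y\to+\infty. \tag{4.2}$$

*Then method (1.2) generates an unbounded sequence from some starting pair. Moreover, if $p\ge(3+\sqrt{17})/8$, it does so from a nonempty open set of pairs.*

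*Proof.* Put $\alpha=2p$ and $\beta=2q=2-\alpha<1/2$. Define

$$(\eta_1,\dots,\eta_5)=(1,\ \alpha,\ \alpha\beta,\ \alpha^2\beta,\ \alpha^2\beta^2),\qquad c_n=\sum_{j=1}^n(-1)^j\eta_j .$$

Then

$$c_1=-1,\qquad c_2=\alpha-1>0,\qquad c_3=\alpha^2-\alpha-1,$$

$$c_4=(\alpha-1)(1+\alpha\beta)>0,\qquad c_5=\alpha(\alpha-1)(1+\alpha\beta)-1 .$$

If $\alpha\ge\varphi$, let $m=3$. If $\alpha<\varphi$, let $m=5$. In the latter case $c_3<0$, and $c_5>0$ because $\alpha(\alpha-1)>3/4$ and $\alpha\beta>1/2$. Thus $c:=c_m\ge0$, with equality only for $p=\varphi/2$.

Set $\varepsilon_0=\eta_m-c$. Since $\beta<1/2$,

$$\varepsilon_0=-c_{m-2}-(1-2\beta)\eta_{m-1}<-c_{m-2}\le1 .$$

Choose $\varepsilon_2$ with $\max\{\varepsilon_0,0\}<\varepsilon_2<-c_{m-2}$, and an interval $J$ as follows.

- If $\varepsilon_0\le0$, let $J=(0,\varepsilon_2)$.
- If $\varepsilon_0>0$, let $J=[\varepsilon_1,\varepsilon_2]$, where $0<\varepsilon_1<\varepsilon_0$ and $\varepsilon_1+c>\beta\eta_m$. Both endpoints may be taken as close to $\varepsilon_0$ as we wish.

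*Step 1: a return map.* For $y>0$ and $\varepsilon\in J$ put $H=y/\varepsilon>y$. Let $z_0,z_1,z_2,\dots$ be generated by (1.2) from

$$z_0=y,\qquad z_1=y-H .$$

All asymptotic statements below refer to $y\to\infty$ and are uniform in $\varepsilon\in J$. Put $\mu=1/\Phi(y)-1$, so that $\mu\ge\tau(y)$ and $\mu\to0$. By (2.1),

$$z_2-z_1=\frac{2H\,(p-\Phi(z_1))}{\Phi(y)-\Phi(2z_1-y)}=\big(\alpha(1+\mu)+O(\tau(z_1))\big)H .$$

Let $2\le j<m$, and suppose that $z_{j-1}$ and $z_j$ are large, with signs $(-1)^{j-1}$ and $(-1)^j$. The node $2z_j-z_{j-1}$ then lies beyond $z_j$, and (2.1) gives

$$\frac{|z_{j+1}-z_j|}{|z_j-z_{j-1}|}=\frac{\eta_{j+1}}{\eta_j}+O\big(\tau(z_{j-1})+\tau(z_j)\big).$$

By the choice of $\varepsilon_2$, the numbers $\varepsilon+c_j$ $(1\le j<m)$ have sign $(-1)^j$ and are bounded away from zero. Induction therefore gives $z_j/H=\varepsilon+c_j+o(1)$ for $1\le j\le m$, and justifies the assumed signs at each step.

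Let $E=\max_{1\le j<m}\tau(z_j)$. By (4.1), $HE\to0$. Adding the steps, we get

$$z_j=y-H+(1+c_j)(1+\mu)H+O(HE)\qquad(1\le j\le m).$$

In particular, since $2c_m-c_{m-1}=-\varepsilon_0$,

$$y':=z_m=y+cH+(1+c)\mu H+O(HE), \tag{4.3}$$

$$w:=2z_m-z_{m-1}=y-\varepsilon_0H+(1-\varepsilon_0)\mu H+o(1). \tag{4.4}$$

We claim that for all large $y$

$$y'\ge y+\tfrac12\,y\,\tau(y). \tag{4.5}$$

For $c>0$ this is immediate from (4.3). If $c=0$, then $m=3$ and $\varepsilon_0=1/\varphi$. Taking $J$ short enough, we make $z_1/y$ close to $1-\varphi<-1/2$, and $z_2/y$ close to $2$. Then $E=o(\tau(y))$ by (4.2), and (4.5) again follows from (4.3).

Since $y'>0$, the next step $H'=z_m-z_{m+1}$ is positive. Thus the pair $z_m,z_{m+1}$ has the same form as $z_0,z_1$, with parameters $y'$ and $\varepsilon'=y'/H'$. The map $T(y,\varepsilon)=(y',\varepsilon')$ is continuous. By (2.1), and because $2F(y')\to\beta$,

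$$\varepsilon'=\left(\frac{\varepsilon+c}{\beta\eta_m}+o(1)\right)\big(\Phi(z_{m-1})-\Phi(w)\big), \tag{4.6}$$

where $z_{m-1}\to+\infty$.

*Step 2: the case $\varepsilon_0\le0$.* Here (4.4) gives $w\ge y+o(1)$, so $\varepsilon'\to0$ by (4.6). For large $Y$, the open set $(Y,\infty)\times J$ is therefore mapped into itself by $T$. Along each of its orbits the values of $y$ increase. They cannot have a finite limit, by (4.5) and because $\tau$ is positive and continuous.

For $m=3$ we have $\varepsilon_0=1+3\alpha-2\alpha^2$. Hence this case includes all $p\ge(3+\sqrt{17})/8$.

*Step 3: the case $\varepsilon_0>0$.* For $\varepsilon=\varepsilon_1$, (4.4) gives $w\to-\infty$, so $\varepsilon'\to(\varepsilon_1+c)/(\beta\eta_m)>1$. For $\varepsilon=\varepsilon_2$ it gives $w\to+\infty$, so $\varepsilon'\to0$. We can thus choose $Y$ so that (4.5) holds on the strip $S=[Y,\infty)\times J$, and

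$$\varepsilon'>\varepsilon_2\ \text{ on the edge }\varepsilon=\varepsilon_1,\qquad\varepsilon'<\varepsilon_1\ \text{ on the edge }\varepsilon=\varepsilon_2 .$$

We finish with the crossing argument familiar from topological horseshoes [8]. Suppose that $I_k\subseteq J$ is a compact interval and that $T^k$ maps $\{Y\}\times I_k$ continuously into $S$, with the two endpoints going to different edges. This is true for $I_0=J$.

The second coordinate of $T^{k+1}$ is then above $\varepsilon_2$ at one endpoint of $I_k$ and below $\varepsilon_1$ at the other. On some compact subinterval $I_{k+1}$ it stays in $J$ and takes the values $\varepsilon_1$, $\varepsilon_2$ at the endpoints. By (4.5) the first coordinate is at least $Y$, so the induction continues.

Take $\varepsilon$ in the intersection of the nested intervals $I_k$. The orbit of $(Y,\varepsilon)$ under $T$ stays in $S$, and it is unbounded by (4.5), as in Step 2. □

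**Corollary 4.2.** (a) *Let $0<p<1$. Method (1.2) is globally convergent for (1.3), for every $\Phi\in\mathcal B$, if and only if $1/4\le p\le3/4$.*

(b) *Fix $\Phi\in\mathcal B$, and assume $\max\{p,q\}\ne(1+\sqrt5)/4$. Then method (1.2) is globally convergent for (1.3) if and only if $1/4\le p\le3/4$.*

(c) *Theorem 2.2 becomes false if the bounds in (2.12) are replaced by $1/\rho$ and $\rho$, for any $\rho>3$.*

*Proof.* Sufficiency in (a) and (b) is Theorem 3.1. For $\Phi\in\mathcal B$, the concavity of $\log\Phi$ and $\log(1-\Phi)$ makes both tails decay at least exponentially. Theorem 4.1 and reflection now give (b).

The Gumbel distribution $\Phi(t)=\exp(-e^{-t})$ belongs to $\mathcal B$ and satisfies (4.2). This distribution and its reflection settle the two remaining levels in (a).

For (c) we may assume $3<\rho\le4$. Let $F(t)=\tanh t$ for $t\ge0$, and $F(t)=\rho\tanh t$ for $t<0$. Theorem 4.1 applies to $\Phi=(F+\rho)/(1+\rho)$ with $p=\rho/(1+\rho)$, because $3/4<p\le4/5<\varphi/2$. Since $\Phi-p$ is a constant multiple of $F$, the two functions generate the same iterates. □

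**Example 4.3.** The logistic distribution $\Phi(x)=(1+\tanh x)/2$ belongs to $\mathcal B$. Hence, for the equation $\tanh x=d$, method (1.2) converges from every pair if $|d|\le1/2$. It generates an unbounded sequence from some pair if $1/2<|d|<1$ and $|d|\ne(\sqrt5-1)/2$. By Remark 3.4, Newton's method and the Secant method generate unbounded sequences for every $|d|<1$.

**Remark 4.4.** At $p=\varphi/2$ the leading term $cH$ in (4.3) vanishes, and the direction in which $y$ moves depends on the two tails of $\Phi$. Condition (4.2) fails for symmetric distributions. We do not know whether method (1.2) is globally convergent at the two levels excluded in Corollary 4.2(b) for, say, the normal or the logistic distribution.
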